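\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bM}{\mathbf{M}}

\begin{document}
\title{A Multigrid Method of Optimal Complexity for the Reduced Hartree--Fock Problem with Short-Range Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonlinear eigenvalue problem for the zero-temperature ground state of $K$ fermions in a periodic box $\Omega$ of dimension $d=2$ or $3$. The external potential and the mean density are bounded, and the mean-field interaction is repulsive, of contact or Yukawa type. We construct a deterministic method that computes the energy per unit volume with error $\cO(h^2)$ in $\cO(N)$ arithmetic operations, where $N=|\Omega|h^{-d}$ is the number of mesh vertices. This is the order of work of one Poisson solve. The constants depend neither on $K$ nor on the size of the box, and no spectral gap or initial guess is required. A matching lower bound shows that the deterministic complexity of reaching the error $\varepsilon$ per unit volume has the exact order $|\Omega|\varepsilon^{-d/2}$. The bound $\cO(N)$ uses fast matrix multiplication, with exponent below $3$ for $d=2$ and below $5/2$ for $d=3$. With classical multiplication the work is at most $N$ and $N/h$, respectively, times a power of $\log(1/h)$.
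\end{abstract}

\section{Introduction}
Mean-field models of quantum systems lead to nonlinear eigenvalue problems. The Gross--Pitaevskii equation involves one eigenfunction. Equations of Hartree--Fock and Kohn--Sham type involve at least as many eigenfunctions, or orbitals, as there are particles. In an extended system the particle number $K$ is proportional to the volume, and in a metal no gap separates the occupied eigenvalues from the others.

For one simple eigenpair, Jia, Xie, Xie and Xu \cite{JXXX} combined multilevel correction \cite{LinXie} with multigrid iteration. For a sufficiently fine coarse mesh, they obtained the finite element accuracy with work comparable to that of a linear boundary value problem with $N$ unknowns. The Hartree--Fock and Kohn--Sham equations are among their motivating examples, so it is natural to ask whether the same work can suffice for arbitrarily many orbitals. The extensions of the method to the Kohn--Sham equation \cite{HXX,HXXZ} solve a boundary value problem for each orbital, and therefore need at least $KN$ operations.

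Linear scaling methods \cite{Goedecker,Yang} avoid the orbitals. Their usual analysis rests on the exponential decay of the density matrix, which comes from a gap or a positive temperature \cite{BBR,ChenLu,Etter}. Selected inversion \cite{LLYCE} needs no decay, but its cost is quadratic in the volume in three dimensions. The closest rigorous result that we know is the analysis of stochastic density functional theory \cite{BNR} by Cai and Lindsey \cite{CaiLindsey}. They treat discretized Hartree models, with more general bases and interactions than ours, at arbitrary temperature. Their algorithm is randomized. For the relative error $\varepsilon$ it uses about $\varepsilon^{-2}$ iterations at fixed chemical potential, each of which applies a matrix function on the whole basis.

This paper answers the question for the reduced Hartree--Fock model with repulsive contact or Yukawa interaction, on a periodic box $\Omega$ of dimension $d\in\{2,3\}$. We assume only that the external potential and $K/|\Omega|$ are bounded. The method is deterministic and reaches the energy error $Ch^2|\Omega|$ with
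\[
\text{Total work}=\cO(N)+\tO\big(|\Omega|h^{-(d+1)/2}+|\Omega|h^{-(d-1)(\omega-1)}\big),\qquad N=|\Omega|h^{-d}.
\]
Here $\omega$ is the exponent of the matrix multiplication algorithm in use, and $\tO$ hides powers of $\log(1/h)$, but nothing that depends on $K$ or $|\Omega|$. The total is $\cO(N)$ with Strassen's algorithm \cite{Strassen} if $d=2$, and with that of Coppersmith and Winograd \cite{CW} if $d=3$. We also prove that no deterministic algorithm using linear information on the potential has a better order. The three-dimensional bound $\cO(N)$ is a statement about complexity, since the multiplication algorithm it needs is not practical.

The method has three parts. First, full multigrid for local Poisson problems produces one function that carries the fine scales of all orbitals. The exponential substitution behind it is known from regularity theory \cite{HHS}. Second, we give a correction step on a fixed coarse mesh of size $H$, whose contraction factor $CH^{2-d/2}$ is independent of $K$ and of any gap. It follows the pattern of \cite{JXXX}, but corrects the coarse basis functions instead of adding orbitals to them. In this it is related to localized orthogonal decomposition \cite{HMP} and to the iterative reconstruction of band-limited functions \cite{FG}. Third, the coarse problem is solved by combining IMS localization \cite{CFKS}, an accelerated gradient method \cite{Nesterov,Tseng} and selected inversion. Treating self-consistency by a mirror-type method on density matrices is an idea of \cite{CaiLindsey}.

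Section 2 states the problem and constructs the finite element space. Section 3 contains the algorithm, its error estimate and its work estimate. The lower bound is proved in Section 4, and Section 5 lists what remains open.

\section{Finite element method for the many-orbital eigenvalue problem}
Let $\Omega=\mathbb{R}^d/L\mathbb{Z}^d$, where $L$ is a positive integer and $d\in\{2,3\}$. Functions are real. We write $(\cdot,\cdot)$ for the $L^2$ product, $\|\cdot\|_s$ for the $H^s(\Omega)$ norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|\cdot\|_{s,p,D}$ for the $W^{s,p}(D)$ norm, with $p$ omitted if $p=2$. The interaction is
\[
G=\zeta I+\alpha(\kappa^2-\Delta)^{-1},\qquad \|v\|_G^2=(v,Gv).
\]
For an external potential $W$ we put $A_\varphi=-\Delta+W+\varphi$ and denote its bilinear form by $a_\varphi$.

The nonlinear eigenvalue problem is: Find an orthonormal basis $\{u_i\}$ of $L^2(\Omega)$, eigenvalues $\lambda_i$, occupation numbers $n_i\in[0,1]$ and a Fermi level $\mu$ such that
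\begin{equation}\label{nep}
\left\{
\begin{array}{l}
A_\phi u_i=\lambda_iu_i,\qquad \phi=G\rho,\qquad \rho=\sum_in_iu_i^2,\\[1mm]
n_i=1\ \text{ if }\lambda_i<\mu,\qquad n_i=0\ \text{ if }\lambda_i>\mu,
\end{array}
\right.
\end{equation}
and $\sum_in_i=K$. For $K=1$ and $\alpha=0$ this is the Gross--Pitaevskii equation. For $\zeta=0$ it is the reduced Hartree--Fock model with Yukawa interaction (cf.\ \cite{CLL}).

\medskip
\noindent\textbf{Assumption A}: $\zeta,\alpha\ge0$, $\kappa>0$, $1\le W\le W_0$ and $0<K\le\rho_0|\Omega|$.

\medskip
Any bounded potential satisfies $W\ge1$ after a constant is added. Throughout the paper, generic constants depend only on $d,\zeta,\alpha,\kappa,W_0,\rho_0$, and in work estimates also on the matrix multiplication algorithm. They never depend on $L$, $K$ or $h$.

Let $\cD$ be the convex set of self-adjoint operators $\gamma$ on $L^2(\Omega)$ with $0\le\gamma\le I$ and $\Tr(1-\Delta)\gamma<\infty$. The density $\rho_\gamma$ lies in $L^3(\Omega)$, because $\sqrt{\rho_\gamma}\in H^1(\Omega)$. For a subspace $Z$, let $\cD(Z)$ consist of the $\gamma\in\cD$ with range in $Z$. Define
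\begin{gather*}
E(\gamma)=\Tr(-\Delta+W)\gamma+\tfrac12\|\rho_\gamma\|_G^2,\qquad E_\mu(\gamma)=E(\gamma)-\mu\Tr\gamma,\\
E^\star=\min\{E(\gamma):\gamma\in\cD,\ \Tr\gamma=K\},\qquad E_\mu^\star=\min_{\cD}E_\mu .
\end{gather*}
Both minima are attained, by the direct method and the compactness of the resolvent of $\Delta$. A minimizer also minimizes the linearized energy. Hence it has the form $\gamma=\sum_in_i(u_i,\cdot)u_i$ with \eqref{nep}. For such a $\gamma$ and every $\gamma'\in\cD$,
\begin{gather}
E_\mu(\gamma')-E_\mu(\gamma)=\Tr(A_\phi-\mu)(\gamma'-\gamma)+\tfrac12\|\rho_{\gamma'}-\rho\|_G^2,\label{expand}\\
\Tr(A_\phi-\mu)(\gamma'-\gamma)\ge\sum_i|\lambda_i-\mu|\,\|\gamma'u_i-n_iu_i\|_0^2\ge0.\label{aufbau}
\end{gather}
To see \eqref{aufbau}, evaluate the trace in the basis $\{u_i\}$ and use $\gamma'\ge\gamma'^2$ and $I-\gamma'\ge(I-\gamma')^2$.

A multiple of the projection onto the Fourier modes in a fixed cube of frequencies gives a state with constant density $\rho_0+1$ and energy at most $C_0|\Omega|$. Put $\mu_0=C_0+1$. Since $E\ge0$, comparison with this state shows that
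\begin{equation}\label{mu0}
E_{\mu_0}(\gamma')\le E_{\mu_0}^\star+|\Omega|\quad\Longrightarrow\quad\Tr\gamma'\ge\rho_0|\Omega|\ge K.
\end{equation}

\begin{lemma}\label{lem:bounds}
There is a constant $\phi_0$ such that every minimizer of $E_\mu$ with $0\le\mu\le\mu_0$ satisfies
\[
\rho\le C,\qquad 0\le\phi\le\phi_0,\qquad\|\nabla\phi\|_\infty+\|\Delta\phi\|_\infty\le C,
\]
and $\|u_i\|_2\le C$ whenever $n_i>0$.
\end{lemma}
\begin{proof}
Let $u$ belong to the span of the $u_i$ with $\lambda_i\le\mu$. Since $W+\phi\ge0$, semigroup domination gives $|u|\le e^{\Delta}|e^{A_\phi}u|$. The norm of $e^\Delta:L^2\to L^\infty$ is bounded uniformly for $L\ge1$, so $\|u\|_\infty\le C\|u\|_0$. Bessel's inequality for point evaluations gives $\rho\le C$, and thus $0\le\phi\le\phi_0$.

The function $A_\phi u$ lies in the same span. Hence $\|\Delta u\|_\infty+\|\Delta u\|_0\le C\|u\|_0$, and the interior gradient estimate gives $\|\nabla u\|_\infty\le C\|u\|_0$. By Bessel's inequality again, $\sum_in_i|\nabla u_i|^2\le C$. Therefore $\nabla\rho$ and
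$\Delta\rho=2\sum_in_i\big(|\nabla u_i|^2+(W+\phi-\lambda_i)u_i^2\big)$
are bounded. Finally, $G$ commutes with derivatives and is bounded on $L^\infty$.
\end{proof}

For $s=2^{-k}$, let $\mathcal{T}_s$ be the standard (Kuhn) simplicial mesh of the grid $s\mathbb{Z}^d$. These meshes are nested. Let $V_s$ be the continuous linear finite element space on $\Omega$ and $I_s$ its nodal interpolation. Let $J_s$ be the projection onto $V_s$ of Scott--Zhang type whose nodal values are weighted averages over elements (cf.\ \cite{BS}). It is local, uniformly bounded on $L^2$ and $H^1$, and satisfies $\|v-J_sv\|_0\le Cs\|v\|_1$.

We use three dyadic mesh sizes $h<\tau<H$, with $\sqrt h\le\tau<2\sqrt h$, and put
\[
N=\dim V_h=|\Omega|h^{-d},\qquad\ell=\ln(1/h).
\]
The continuous quadratic finite element space on $\mathcal{T}_\tau$ is denoted by $S_\tau$, and its nodal interpolation by $I_S$.

\medskip
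\noindent\textbf{Assumption B}: The input contains the moments of $W$ up to degree $6$ on the elements of $\mathcal{T}_h$. Arithmetic operations, comparisons and elementary functions of real numbers are exact and have unit cost. Two $n\times n$ matrices are multiplied in $\cO(n^\omega)$ operations, where $2<\omega\le3$.

\medskip
One may take $\omega=\log_27$ by \cite{Strassen}, or $\omega=2.38$ by \cite{CW}.

We now define the only problems that are solved on the fine mesh. Extend $W$ periodically. For $j\in\mathbb{Z}^d$ let $D_j=j+(-2,2)^d$, and let $w_j$ solve
\begin{equation}\label{poisson}
\Delta w_j=W\ \text{ in }D_j,\qquad w_j=0\ \text{ on }\partial D_j.
\end{equation}
Up to periodicity there are $|\Omega|$ such problems. Each is $H^2$-regular. The standard full multigrid method \cite{BS,Hackbusch} therefore gives, in $\cO(h^{-d})$ operations, a linear finite element function $w_{j,h}$ with $\|w_j-w_{j,h}\|_{1,D_j}\le Ch$.

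Fix a $C^3$ piecewise polynomial $\theta$, supported in $[-1,1]^d$, whose translates $\theta_j=\theta(\cdot-j)$ sum to one. Define
\begin{equation}\label{space}
\psi=I_h\exp\Big(\sum_j\theta_jw_{j,h}\Big)\in V_h,\qquad X=\psi S_\tau\subset H^1(\Omega).
\end{equation}
Although $X$ has only $\cO(|\Omega|h^{-d/2})$ degrees of freedom, it approximates every occupied orbital to the same order as $V_h$.

\begin{lemma}\label{lem:factor}
Multiplication by $\psi$ and by $1/\psi$ is uniformly bounded on $L^2$, $L^\infty$ and $H^1$. There is a linear map $\cI:H^2(\Omega)\to X$ with
\begin{equation}\label{interp}
\|v-\cI v\|_1\le C\tau\|v\|_2,\qquad\|\cI v\|_\infty\le C\|v\|_\infty,
\end{equation}
such that the occupied orbitals in Lemma \ref{lem:bounds} satisfy $\|u_i-\cI u_i\|_1\le Ch$.
\end{lemma}
\begin{proof}
Let $D$ denote any unit cube of the grid $\mathbb{Z}^d$. Put $w=\sum_j\theta_jw_j$ and
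\[
W_1=W-\Delta w=-\sum_j(2\nabla\theta_j\cdot\nabla w_j+w_j\Delta\theta_j).
\]
Interior regularity for \eqref{poisson} gives $\|w\|_{2,6,D}+\|W_1\|_{1,6,D}\le C$. In particular, $w$ and $\nabla w$ are bounded. By the Sobolev inequalities on each $D$, a function that is bounded in $W^{1,6}(D)$ uniformly in $D$ is a bounded multiplier of $H^1(\Omega)$.

The finite element functions $\epsilon_j=w_{j,h}-I_hw_j$ satisfy $\|\epsilon_j\|_{1,D_j}\le Ch$, and an inverse inequality gives $|\epsilon_j|\le Ch^{1/2}$. With $\epsilon=\sum_j\theta_j\epsilon_j$ we have $\psi=I_he^{w+\epsilon}$, so $C^{-1}\le\psi\le C$. On each element, the $W^{1,\infty}$ norm of $\psi-I_he^w=I_h(e^w(e^\epsilon-1))$ is at most $C$ times the sum of those of the $\epsilon_j$. Norm equivalence for linear polynomials gives $\|\psi-I_he^w\|_{1,D}\le Ch$. Interpolation and inverse estimates then yield
\[
\|\psi-e^w\|_{1,D}\le Ch,\qquad\|\psi\|_{1,6,D}\le C+Ch^{1-d/3}\le C.
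\]
This proves the first assertion.

For $v\in H^2(\Omega)$ put $U=e^{-w}v$ and $\cI v=\psi I_SU$. Then $\|U\|_2\le C\|v\|_2$ and $v-\cI v=(e^w-\psi)U+\psi(U-I_SU)$. Multiplication maps $H^1(D)\times H^2(D)$ boundedly into $H^1(D)$, so
\begin{equation}\label{split}
\|v-\cI v\|_1\le Ch\|U\|_2+C\|U-I_SU\|_1.
\end{equation}
This and the $L^\infty$ stability of $I_S$ give \eqref{interp}. For $v=u_i$, the eigenvalue equation becomes
\[
\Delta U=-2\nabla w\cdot\nabla U+\big(W_1-|\nabla w|^2+\phi-\lambda_i\big)U.
\]
All coefficients here are bounded multipliers of $H^1$. Hence $\|U\|_3\le C\|U\|_2\le C$, and the right side of \eqref{split} is at most $C(h+\tau^2)\le Ch$.
\end{proof}

By Lemma \ref{lem:factor}, $X$ inherits from $S_\tau$ the inverse inequalities
\begin{equation}\label{invX}
\|v\|_1\le C\tau^{-1}\|v\|_0,\qquad\|v\|_\infty\le C\tau^{-1/2}\|v\|_1,\qquad\forall v\in X.
\end{equation}

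The linear problems that we solve in $X$ or $S_\tau$ have stiffness matrices $\mathsf{S}$ with spectrum in $[c\tau^d,C\tau^{d-2}]$. Chebyshev approximation gives a polynomial $p$ of degree $\cO(\ell/\tau)$ with $1-h^3\le sp(s)\le1$ on this interval. Replacing $\mathsf{S}^{-1}$ by $p(\mathsf{S})$ defines the \emph{Chebyshev solver}. As an operator on $L^2$ it is self-adjoint, and it lies between $1-h^3$ times the Galerkin solution operator and that operator itself. It enlarges supports by at most $C\ell$.

Let $G_h$ be obtained from $G$ by replacing $(\kappa^2-\Delta)^{-1}$ with its Chebyshev solver in $S_\tau$. The standard energy and duality estimates give
\begin{equation}\label{Gh}
0\le G_h\le C,\qquad\|(G-G_h)v\|_0\le Ch\|v\|_0,\qquad|(v,(G-G_h)v)|\le Ch^2\|v\|_1^2.
\end{equation}

\section{Multigrid algorithm for the many-orbital eigenvalue problem}
In the first two subsections we fix $\mu\in[0,\mu_0]$ and a minimizer $\gamma$ of $E_\mu$, with $u_i,\lambda_i,n_i,\rho,\phi$ as in \eqref{nep}. The particle number is imposed in Subsection \ref{sec:full}. The parameters of the algorithms, such as $\phi_0$ and the spectral bounds above, are fixed in advance from the constants in Assumption A.

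\subsection{One correction step}
In this subsection $C$ is independent of $H$, while $C_H$ may depend on it. Define
\[
Y=\psi V_H\subset X,\qquad Pv=\psi J_H(v/\psi),\qquad\|v\|_H=\|v\|_0+H\|v\|_1.
\]
Then $P$ is a local projection onto $Y$, and Lemma \ref{lem:factor} gives
\begin{equation}\label{P}
\|v-Pv\|_H\le CH\|v\|_1,\qquad\|Pv\|_H+H^{d/2}\|Pv\|_\infty\le C\|v\|_0.
\end{equation}
Let $m=\lceil8\ell\rceil$ and $q(t)=\sum_{k\ge m/2}\binom mkt^k(1-t)^{m-k}$. The inequalities of Markov and Hoeffding for the binomial distribution show that
\begin{equation}\label{q}
0\le q(t)\le\min\{1,2t\}\ \text{ on }[0,1],\qquad1-q(t)\le e^{-m/8}\le h\ \text{ on }[3/4,1].
\end{equation}
Put $\sigma=c_0H^{-2}$, where the constant $c_0\in(0,1]$ is chosen in Lemma \ref{lem:Z}. We assume that $H$ and then $h$ are small enough for
\begin{equation}\label{small}
\sigma\ge6\mu_0,\qquad\tau\le H^6.
\end{equation}
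The following step improves a given approximation $\varphi\in V_\tau$ of $\phi$ with $0\le\varphi\le\phi_0$.

\begin{algorithm}\label{alg:corr} One Correction Step
\begin{enumerate}
\item Let $\widetilde\Theta:X\to X$ be the Chebyshev solver for the boundary value problem: Given $v\in X$, find $\widehat v\in X$ such that
\[
a_\varphi(\widehat v,v')+\sigma(\widehat v,v')=\sigma(v,v'),\qquad\forall v'\in X.
\]
Define the corrected coarse space $Z$ by
\[
Q=q(\widetilde\Theta),\qquad T=(I-P)Q,\qquad\cC=\sum_{k=0}^{m-1}T^k,\qquad Z=\cC Y.
\]
\item By Algorithm \ref{alg:coarse} below, find $\gamma^+\in\cD(Z)$ such that
\begin{equation}\label{coarse}
E_\mu(\gamma^+)\le\min_{\cD(Z)}E_\mu+C_Hh^2|\Omega|.
\end{equation}
\item Obtain $\varphi^+\in V_\tau$ by truncating the nodal values of $J_\tau G_h\rho_{\gamma^+}$ to $[0,\phi_0]$.
\end{enumerate}
We abbreviate these steps as $(\gamma^+,\varphi^+)=Correction(\mu,\varphi)$.
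\end{algorithm}

\begin{lemma}\label{lem:Z}
If $c_0$ is small enough and \eqref{small} holds, then
\begin{gather}
\tfrac23\|v\|_0\le\|\cC v\|_0\le\tfrac43\|v\|_0,\qquad\forall v\in X,\label{stable}\\
\|z\|_H+H^{d/2}\|z\|_\infty\le C\|z\|_0,\qquad\forall z\in Z.\label{invZ}
\end{gather}
Moreover, the $L^2$ projection $\Pi$ onto $Z$ satisfies, whenever $n_i>0$,
\begin{equation}\label{approxZ}
\|u_i-\Pi u_i\|_H\le CH^2\|(\varphi-\phi)u_i\|_0+Ch.
\end{equation}
\end{lemma}
\begin{proof}
Let $A:X\to X$ be the self-adjoint operator of the form $a_\varphi$, and let $\Theta=\sigma(A+\sigma)^{-1}$. The spectra of $\Theta$ and $\widetilde\Theta$ lie in $[0,1]$, and $\|\Theta-\widetilde\Theta\|\le h^3$. For complex $t$ within distance $1/m$ of $[0,1]$ we have $|q(t)|\le(|t|+|1-t|)^m\le e^2$. Cauchy's formula thus gives $\|Q-q(\Theta)\|\le Cm^2h^3$. By \eqref{invX},
\begin{equation}\label{inexact}
\|(Q-q(\Theta))v\|_1+\|(Q-q(\Theta))v\|_\infty\le Ch\|v\|_0.
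\end{equation}
From \eqref{q} we get $\|q(\Theta)v\|_1\le\|A^{1/2}q(\Theta)v\|_0\le\sqrt{2\sigma}\|v\|_0$. With \eqref{P} and \eqref{inexact}, this gives $\|Tv\|_H\le C\sqrt{c_0}\|v\|_0$, where $C$ is independent of $c_0$. We fix $c_0$ so that
\begin{equation}\label{T}
\|Tv\|_H\le\tfrac14\|v\|_0,\qquad\forall v\in X.
\end{equation}
This implies \eqref{stable} and $\|\cC v\|_H\le\frac43\|v\|_H$.

Next we bound $q(\Theta)v$ in $L^\infty$. By \eqref{q}, $b=(A+\sigma)q(\Theta)v$ satisfies $\|b\|_0\le2\sigma\|v\|_0$. The function $q(\Theta)v$ is the Galerkin approximation of $y=(A_\varphi+\sigma)^{-1}b$, and $\|y\|_0+H^2\|y\|_2\le C\|v\|_0$. The Sobolev inequality on cubes of side $H$ gives $\|y\|_\infty\le CH^{-d/2}\|v\|_0$. By \eqref{invX}, Galerkin orthogonality, \eqref{interp} and \eqref{small},
\[
\|q(\Theta)v-\cI y\|_\infty\le C\tau^{-1/2}\sigma^{1/2}\|y-\cI y\|_1\le C\tau^{1/2}H^{-3}\|v\|_0\le C\|v\|_0.
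\]
Using \eqref{interp}, \eqref{inexact} and \eqref{P}, we conclude that $\|Tv\|_\infty\le CH^{-d/2}\|v\|_0$. For $v\in Y$, summation over the powers of $T$ gives $\|\cC v\|_H+H^{d/2}\|\cC v\|_\infty\le C\|v\|_0$. Now \eqref{invZ} follows from \eqref{stable}.

Finally, let $v\in X$ be the $a_\varphi$-projection of $u_i$. By Lemma \ref{lem:factor}, $\|u_i-v\|_1\le Ch$. Since $Av$ is the $L^2$ projection of $\lambda_iu_i+(\varphi-\phi)u_i$ onto $X$,
\[
\|(A-\lambda_i)v\|_0\le\|(\varphi-\phi)u_i\|_0+Ch.
\]
For all $s\ge0$ we have
\[
\sqrt s\,\Big(1-q\Big(\frac{\sigma}{s+\sigma}\Big)\Big)\le h\sqrt s+4\sigma^{-1/2}|s-\lambda_i|.
\]
For $s\le\sigma/3$ this follows from \eqref{q}. For $s>\sigma/3$ it follows from $\lambda_i\le\sigma/6\le s/2$. The spectral theorem and \eqref{inexact} now give
\[
\|(I-Q)v\|_1\le CH\|(\varphi-\phi)u_i\|_0+Ch.
\]
Applying $\cC$ to the identity $Pv=(I-T)v-(I-P)(I-Q)v$, we find
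\[
v-\cC Pv=T^mv+\cC(I-P)(I-Q)v.
\]
By \eqref{T} and \eqref{P}, the function $z=\cC Pv\in Z$ therefore satisfies \eqref{approxZ} in place of $\Pi u_i$. This proves \eqref{approxZ}, because $\|\Pi u_i-z\|_H\le C\|u_i-z\|_0$ by \eqref{invZ}.
\end{proof}

By \eqref{invZ} and Bessel's inequality, every $\gamma'\in\cD(Z)$ satisfies
\begin{equation}\label{rhoZ}
\rho_{\gamma'}\le CH^{-d},\qquad\|\nabla\rho_{\gamma'}\|_0^2\le4\|\rho_{\gamma'}\|_\infty\Tr(-\Delta)\gamma'\le C_H|\Omega|.
\end{equation}

\begin{theorem}\label{thm:corr}
Under \textbf{Assumption A} and condition \eqref{small}, any $\gamma^+\in\cD(Z)$ with \eqref{coarse} and the resulting $\varphi^+$ satisfy
\begin{align}
E_\mu(\gamma^+)-E_\mu^\star&\le CH^{4-d}\|\varphi-\phi\|_0^2+C_Hh^2|\Omega|,\label{corrE}\\
\|\varphi^+-\phi\|_0&\le C_1H^{2-d/2}\|\varphi-\phi\|_0+C_Hh|\Omega|^{1/2},\label{corrphi}
\end{align}
where $C$ and $C_1$ do not depend on $H$.
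\end{theorem}
\begin{proof}
Put $\delta_i=u_i-\Pi u_i$. Since $\sum_in_iu_i^2=\rho\le C$, summing the squares of \eqref{approxZ} gives
\[
\Sigma:=\sum_in_i\|\delta_i\|_H^2\le CH^4\|\varphi-\phi\|_0^2+Ch^2|\Omega|.
\]
We use the trial state $\gamma'=\Pi\gamma\Pi\in\cD(Z)$. From $A_\phi u_i=\lambda_iu_i$ and $(u_i,\delta_i)=\|\delta_i\|_0^2$,
\[
\Tr(A_\phi-\mu)(\gamma'-\gamma)=\sum_in_i\big(a_\phi(\delta_i,\delta_i)+(\mu-2\lambda_i)\|\delta_i\|_0^2\big)\le CH^{-2}\Sigma.
\]
The Cauchy--Schwarz inequality and \eqref{rhoZ} give, pointwise,
\[
|\rho_{\gamma'}-\rho|^2\le2(\rho_{\gamma'}+\rho)\sum_in_i\delta_i^2\le CH^{-d}\sum_in_i\delta_i^2.
\]
By \eqref{expand}, $E_\mu(\gamma')-E_\mu^\star\le CH^{-d}\Sigma$. Together with \eqref{coarse}, this proves \eqref{corrE}.

Lemma \ref{lem:bounds} gives $\|\phi-I_\tau\phi\|_0\le Ch|\Omega|^{1/2}$. The nodal values of $I_\tau\phi$ lie in $[0,\phi_0]$, so truncation does not increase the distance to them. The equivalence of the $L^2$ norm and the scaled nodal norm, the stability of $J_\tau$, \eqref{Gh} and \eqref{rhoZ} imply
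\[
\|\varphi^+-I_\tau\phi\|_0\le C\|J_\tau(G_h\rho_{\gamma^+}-I_\tau\phi)\|_0\le C\|G(\rho_{\gamma^+}-\rho)\|_0+C_Hh|\Omega|^{1/2}.
\]
By \eqref{expand} and \eqref{aufbau}, $\|G(\rho_{\gamma^+}-\rho)\|_0^2\le C\|\rho_{\gamma^+}-\rho\|_G^2\le C(E_\mu(\gamma^+)-E_\mu^\star)$. Thus \eqref{corrphi} follows from \eqref{corrE}.
\end{proof}

From now on $H$ is fixed so that $\sigma\ge6\mu_0$ and $C_1H^{2-d/2}\le1/2$. It depends only on the constants in Assumption A, so we write $C$ for $C_H$. We assume $h\le h_0$, where $h_0$ is a sufficiently small constant of the same kind.

\subsection{Nonlinear eigenvalue problem in the corrected space}
The dimension of $Z$ is proportional to $|\Omega|$. Unlike in \cite{JXXX}, the coarse problem is therefore large, and we have to construct a solver for it.

Let $\beta_j$ be the nodal basis function of $V_H$ at the vertex $j$. The function $z_j=\cC(\psi\beta_j)$ is supported within distance $C\ell^3$ of $j$. By \eqref{stable}, the Gram matrix $\mathsf{G}$ of the $z_j$ has its spectrum in a fixed interval $[c_1,c_2]$ with $c_1>0$. Truncating the Taylor series of $s^{-1/2}$ at $c_2$ gives a polynomial $p_1$ of degree $\cO(\ell)$ with $1-h^2\le sp_1(s)^2\le1$ on this interval. Put
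\[
\eta_j=\sum_{j'}p_1(\mathsf{G})_{j'j}z_{j'},\qquad B\mathsf{c}=\sum_j\mathsf{c}_j\eta_j.
\]
Then $B$ maps coefficient vectors bijectively onto $Z$, and $(1-h^2)I\le B^*B\le I$.

Choose $r=C\ell^4\ge1$ so that $\eta_j$ is supported within distance $r$ of $j$ and $G_h$ enlarges supports by at most $r$. Two vertices are \emph{neighbours} if their distance in $\Omega$ is at most $2r$. The corresponding matrix entries form the \emph{band}, and a matrix that vanishes off the band is \emph{banded}.

For a symmetric matrix $\Gamma$ define
\[
\rho_\Gamma=\sum_{j,j'}\Gamma_{jj'}\eta_j\eta_{j'},\qquad f(\Gamma)=\Tr(\mathsf{A}\Gamma)+\tfrac12(\rho_\Gamma,G_h\rho_\Gamma),
\]
where $\mathsf{A}_{jj'}=a_0(\eta_j,\eta_{j'})-\mu(\eta_j,\eta_{j'})$. The function $f$ is convex, it depends only on the band of $\Gamma$, and its gradient is banded. If $0\le\Gamma\le I$, then $B\Gamma B^*\in\cD(Z)$, and \eqref{Gh} and \eqref{rhoZ} give
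\begin{equation}\label{fE}
|f(\Gamma)-E_\mu(B\Gamma B^*)|\le Ch^2|\Omega|.
\end{equation}
Conversely, if $\gamma'\in\cD(Z)$, then $(1-h^2)\gamma'=B\Gamma B^*$ for some $0\le\Gamma\le I$. This scaling does not increase $E$, and it changes the trace by at most $Ch^2|\Omega|$. Hence
\begin{equation}\label{minf}
\min_{0\le\Gamma\le I}f(\Gamma)\le\min_{\cD(Z)}E_\mu+Ch^2|\Omega|.
\end{equation}

Let $\|\cdot\|_F$ and $\|\cdot\|$ be the Frobenius and spectral norms. By \eqref{invZ} and \eqref{rhoZ}, $\|\mathsf{A}\|\le C$ and $\sum_j\eta_j^2\le C$. For $v\in L^2(\Omega)$, acting by multiplication,
\[
(\rho_\Gamma,v)=\Tr(\Gamma B^*vB)\le\|\Gamma\|_F\Big(\sum_j\|v\eta_j\|_0^2\Big)^{1/2}\le C\|\Gamma\|_F\|v\|_0.
\]
Thus $\|\rho_\Gamma\|_0\le C\|\Gamma\|_F$, and $\nabla f$ is Lipschitz in the Frobenius norm with a uniform constant $\Lambda\ge1$. For $0\le\Gamma\le I$ we also have
\begin{equation}\label{grad}
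\|\nabla f(\Gamma)\|_F\le C|\Omega|^{1/2},\qquad\|\nabla f(\Gamma)\|=\tO(1).
\end{equation}
The first bound follows from $\|\mathsf{A}\|_F+\|\Gamma\|_F\le C|\Omega|^{1/2}$. For the second, $\rho_\Gamma\le C$ and the locality of $G_h$ bound each entry by $Cr^{d/2}$, and each row has $\cO(r^d)$ nonzero entries.

We now localize at the scale $R=r/h$. If $L<3R$, we use the single cube $\Omega_\nu=\Omega$ with $\chi_\nu=1$. Otherwise put $R'=L/\lfloor L/R\rfloor\in[R,2R]$. For $\nu\in R'\mathbb{Z}^d/L\mathbb{Z}^d$ let
\[
\Omega_\nu=\nu+(-R',R')^d,\qquad\chi_\nu(x)=\prod_{i=1}^d\cos\frac{\pi(x_i-\nu_i)}{2R'}\ \text{ on }\Omega_\nu,
\]
and let $\chi_\nu=0$ elsewhere. In both cases $\sum_\nu\chi_\nu^2=1$.

Let $\mathcal{F}$ be the set of symmetric block diagonal matrices $\bx=\bigoplus_\nu\Gamma_\nu$ with $0\le\bx\le I$, where $\Gamma_\nu$ is indexed by the vertices in $\Omega_\nu$. Their order is at most $C|\Omega|$. Regarding $\chi_\nu$ as a diagonal matrix and extending $\Gamma_\nu$ by zero, define
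\[
\cL\bx=\sum_\nu\chi_\nu\Gamma_\nu\chi_\nu,\qquad F(\bx)=f(\cL\bx).
\]
Then $0\le\cL\bx\le I$ for $\bx\in\mathcal{F}$. The Cauchy--Schwarz inequality in each entry shows that $\cL$ does not increase the Frobenius norm. Hence $\nabla F$ is also $\Lambda$-Lipschitz. Its blocks are $\chi_\nu\nabla f(\cL\bx)\chi_\nu$, and it satisfies \eqref{grad} on $\mathcal{F}$.

The occupation function and its rational approximation are
\[
g(t)=\frac12-\frac{t}{2\sqrt{1+t^2}},\qquad g_h(t)=\frac12-\frac{1-h^2}{\pi\ell}\sum_{|n|\le7\ell^2}\frac{t\,e^{n/\ell}}{t^2+1+e^{2n/\ell}}.
\]

\begin{algorithm}\label{alg:coarse} Coarse Space Solver
\begin{enumerate}
\item Set $\bx_0=\bv_0=\frac12I$, $\bM_0=0$ and $s_0=0$.
\item For $k=1,\cdots,1/h$, set $t_k=k/(2\Lambda)$, $s_k=s_{k-1}+t_k$ and
\begin{align*}
\by_k&=(s_{k-1}\bx_{k-1}+t_k\bv_{k-1})/s_k,&\bM_k&=\bM_{k-1}+t_k\nabla F(\by_k),\\
\bv_k&=g_h(\bM_k),&\bx_k&=(s_{k-1}\bx_{k-1}+t_k\bv_k)/s_k.
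\end{align*}
\item Return $\gamma^+=B(\cL\bx_{1/h})B^*$.
\end{enumerate}
\end{algorithm}

Only the bands of $\bx_k$, $\by_k$ and $\bv_k$ are computed. They determine the gradients, and the density and trace of $\gamma^+$. The operator $\gamma^+$ itself is represented by $B$ and the banded matrices $\bM_k$.

\begin{theorem}\label{thm:coarse}
Under \textbf{Assumption A} and for $h\le h_0$, the output of Algorithm \ref{alg:coarse} belongs to $\cD(Z)$ and satisfies \eqref{coarse}.
\end{theorem}
\begin{proof}
We first estimate the localization error. Let $\Gamma$ attain the minimum in \eqref{minf}, and let $\bx\in\mathcal{F}$ consist of its principal submatrices. Then
\[
(\cL\bx-\Gamma)_{jj'}=-\tfrac12\Gamma_{jj'}\sum_\nu\big(\chi_\nu(j)-\chi_\nu(j')\big)^2.
\]
On the band, the sum is at most $Cr^2/R^2=Ch^2$. Since $f$ is convex and its gradient is banded,
\begin{equation}\label{ims}
\min_{\mathcal{F}}F-f(\Gamma)\le\Tr\big(\nabla f(\cL\bx)(\cL\bx-\Gamma)\big)\le Ch^2\|\nabla f(\cL\bx)\|_F\|\Gamma\|_F\le Ch^2|\Omega|.
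\end{equation}

Next we claim that
\begin{equation}\label{rational}
0\le g_h(t)\le1,\qquad|g_h(t)-g(t)|\le h^2,\qquad\text{for }|t|\le h^{-3}.
\end{equation}
With $b=\sqrt{1+t^2}$ we can write
\[
g_h(t)=\frac12-\frac t{2b}\,\varsigma,\qquad\varsigma=\frac{1-h^2}{\pi\ell}\sum_{|n|\le7\ell^2}\operatorname{sech}\Big(\frac n\ell-\ln b\Big).
\]
By Poisson summation, the sum over all $n\in\mathbb{Z}$ equals $\pi\ell(1+\cO(e^{-\pi^2\ell}))$. Since $0\le\ln b\le3\ell+1$, the omitted terms add up to $\cO(\ell h^4)$. Thus $\varsigma=1-h^2+\cO(h^4)\in[1-2h^2,1]$, which proves \eqref{rational}. We have $s_k\le h^{-2}$. Induction with \eqref{grad} and \eqref{rational} therefore shows that $\|\bM_k\|\le h^{-3}$ and $\bx_k,\by_k,\bv_k\in\mathcal{F}$.

The rest is the estimate sequence argument of \cite{Nesterov,Tseng}, with the error \eqref{rational} included. Let $\vartheta(s)=\frac12-\sqrt{s(1-s)}$, let $l_k$ be the tangent affine function of $F$ at $\by_k$, and put
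\[
\Psi_k(\bv)=\Tr\vartheta(\bv)+\sum_{i=1}^kt_il_i(\bv),\qquad\Psi_k^\star=\min_{\mathcal{F}}\Psi_k.
\]
Since $\vartheta''\ge1$, the function $\Psi_k$ is $1$-strongly convex in the Frobenius norm. Since $\vartheta'(g(t))=-t$, its minimizer is $\bar\bv_k=g(\bM_k)$. Consequently $\Psi_0^\star=0$ and
\[
\Psi_k^\star\ge\Psi_{k-1}^\star+t_kl_k(\bar\bv_k)+\tfrac12\|\bar\bv_k-\bar\bv_{k-1}\|_F^2.
\]
On the other hand, $\bx_k-\by_k=(t_k/s_k)(\bv_k-\bv_{k-1})$ and $\Lambda t_k^2\le s_k$. The smoothness and convexity of $F$ give
\begin{align*}
s_kF(\bx_k)&\le s_kl_k(\bx_k)+\tfrac12\|\bv_k-\bv_{k-1}\|_F^2\\
&\le s_{k-1}F(\bx_{k-1})+t_kl_k(\bv_k)+\tfrac12\|\bv_k-\bv_{k-1}\|_F^2.
\end{align*}
By \eqref{rational}, $\|\bv_k-\bar\bv_k\|_F\le Ch^2|\Omega|^{1/2}$. Replacing $\bv_k,\bv_{k-1}$ by $\bar\bv_k,\bar\bv_{k-1}$ thus changes the last line by at most $C(1+t_k)h^2|\Omega|$. Summation yields
\[
s_kF(\bx_k)\le\Psi_k^\star+C(k+s_k)h^2|\Omega|\le s_k\min_{\mathcal{F}}F+C|\Omega|+C(k+s_k)h^2|\Omega|.
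\]
For $k=1/h$ we have $s_k\ge h^{-2}/(4\Lambda)$, and so $F(\bx_k)\le\min_{\mathcal{F}}F+Ch^2|\Omega|$. Combining this with \eqref{ims}, \eqref{minf} and \eqref{fE} proves \eqref{coarse}.
\end{proof}

\subsection{Full scheme for the eigenvalue problem}\label{sec:full}
We now repeat the correction step and determine the Fermi level by bisection.

\begin{algorithm}\label{alg:full} Full Scheme
\begin{enumerate}
\item Solve the problems \eqref{poisson} by full multigrid and form $\psi$ by \eqref{space}.
\item For a given $\mu$, define $\gamma_\mu$ as follows. Start from $\varphi^{(0)}=0$, perform
\[
(\gamma^{(k+1)},\varphi^{(k+1)})=Correction(\mu,\varphi^{(k)}),\qquad k=0,\cdots,\log_2(1/h),
\]
and let $\gamma_\mu$ be the last state.
\item Set $(\mu_-,\gamma_-)=(0,0)$ and $(\mu_+,\gamma_+)=(\mu_0,\gamma_{\mu_0})$. While $\mu_+-\mu_->h^2$, compute $\gamma_\mu$ at the midpoint $\mu$. If $\Tr\gamma_\mu<K$, replace $(\mu_-,\gamma_-)$ by $(\mu,\gamma_\mu)$. Otherwise replace $(\mu_+,\gamma_+)$.
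\item Let $\gamma_h$ be the convex combination of $\gamma_-$ and $\gamma_+$ with trace $K$. Return $\gamma_h$, its density $\rho_h$, and
$E_h=\Tr(-\Delta+W)\gamma_h+\frac12(\rho_h,G_h\rho_h)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:error}
Let \textbf{Assumption A} hold and $h\le h_0$. Algorithm \ref{alg:full} produces $\gamma_h\in\cD$ with $\Tr\gamma_h=K$ and
\begin{equation}\label{errE}
0\le E(\gamma_h)-E^\star\le Ch^2|\Omega|,\qquad|E_h-E^\star|\le Ch^2|\Omega|.
\end{equation}
For every ground state with $K$ particles, written as in \eqref{nep},
\begin{equation}\label{errU}
\|\rho_h-\rho\|_G^2+\sum_i|\lambda_i-\mu|\,\|\gamma_hu_i-n_iu_i\|_0^2\le Ch^2|\Omega|.
\end{equation}
\end{theorem}
\begin{proof}
Consider step 2 for some $\mu\in[0,\mu_0]$. Theorems \ref{thm:corr} and \ref{thm:coarse} and the choice of $H$ give $\|\varphi^{(k)}-\phi\|_0\le(2^{-k}\phi_0+Ch)|\Omega|^{1/2}$. Applying \eqref{corrE} to the last correction, we obtain
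\begin{equation}\label{errmu}
E_\mu(\gamma_\mu)\le E_\mu^\star+Ch^2|\Omega|.
\end{equation}
The same estimate holds for the initial pair $(0,0)$, because $E\ge0$. By \eqref{mu0} we have $\Tr\gamma_-<K\le\Tr\gamma_+$ at the start of step 3, and bisection preserves this. So $\gamma_h$ is well defined.

When the bisection ends, \eqref{errmu}, $\Tr\gamma_+\le C|\Omega|$ and $E^\star_{\mu_+}\le E^\star_{\mu_-}$ give
\[
E_{\mu_-}(\gamma_+)\le E_{\mu_+}(\gamma_+)+h^2\Tr\gamma_+\le E^\star_{\mu_-}+Ch^2|\Omega|.
\]
The state $\gamma_-$ satisfies the same bound. By convexity,
\[
E(\gamma_h)-\mu_-K\le E^\star_{\mu_-}+Ch^2|\Omega|\le E^\star-\mu_-K+Ch^2|\Omega|.
\]
This is the first estimate in \eqref{errE}. The second follows from \eqref{Gh} and \eqref{rhoZ}. Since $\Tr\gamma_h=K$, \eqref{expand} and \eqref{aufbau} give \eqref{errU}.
\end{proof}

\subsection{Estimate of the computational work}
The expensive operation in Algorithm \ref{alg:coarse} is the evaluation of the band of $g_h(\bM_k)$. It is done by nested dissection \cite{George,LRT} and selected inversion \cite{ET,LLYCE}. We include a proof of the version we need, which uses fast multiplication and no pivoting.

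\begin{lemma}\label{lem:sel}
Let $\mathsf{M}$ be a real symmetric banded matrix, indexed by the vertices in a cube $\Omega_\nu$ of side $s\le4R$, and let $y>0$. Under \textbf{Assumption B}, the band of $\mathsf{R}=(\mathsf{M}-\mathrm{i}yI)^{-1}$ can be computed in $\tO(s^{(d-1)\omega})$ operations.
\end{lemma}
\begin{proof}
Matrices with negative definite imaginary part are invertible, and this class is closed under taking principal submatrices and Schur complements. Hence every block inverted below is invertible, and a block of order $n$ can be inverted by recursive block elimination in $\cO(n^\omega)$ operations.

Divide the cube recursively into $2^d$ congruent children until the side is at most $4r$. A vertex of a subcube $D$ is \emph{outer} if it has a neighbour in the index set outside $D$. Let $\mathsf{S}_D$ be the Schur complement, onto the outer vertices, of the principal submatrix of $\mathsf{M}-\mathrm{i}yI$ on $D$. The \emph{front} of $D$ consists of the outer vertices of its children, or of all its vertices if $D$ is a leaf. It contains the outer vertices of $D$. If $D$ has side $t$, its front has $\cO(rt^{d-1})$ elements.

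Let $\mathsf{E}$ be the Schur complement of the same submatrix onto the front. For a leaf it is the submatrix itself. Otherwise it consists of the blocks $\mathsf{S}_{D'}$ of the children and the original entries between different children. Let the index $2$ denote the outer vertices of $D$, and $1$ the rest of the front. Going from the leaves to the root, we compute $\mathsf{S}_D=\mathsf{E}_{22}-\mathsf{E}_{21}\mathsf{E}_{11}^{-1}\mathsf{E}_{12}$.

The vertices of $D$ that are not outer have no coupling outside $D$. Therefore
\[
\mathsf{R}_{12}=\mathsf{R}_{21}^T=-\mathsf{E}_{11}^{-1}\mathsf{E}_{12}\mathsf{R}_{22},\qquad\mathsf{R}_{11}=\mathsf{E}_{11}^{-1}(I-\mathsf{E}_{12}\mathsf{R}_{21}).
\]
The root has no outer vertices. For any other $D$, the block $\mathsf{R}_{22}$ is part of the block of $\mathsf{R}$ on the front of its parent. Going from the root to the leaves, we thus obtain $\mathsf{R}$ on all fronts. Two neighbours lie in the front of the smallest subcube that contains both, so the whole band is found.

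The subcubes of side $t$ cost $\cO((s/t)^d(rt^{d-1})^\omega)$ operations in total. Since $(d-1)\omega>d$, the sum over the levels is $\tO(s^{(d-1)\omega})$.
\end{proof}

\begin{theorem}\label{thm:work}
Let \textbf{Assumptions A} and \textbf{B} hold and $h\le h_0$. Uniformly in $L$, $K$ and $W$, Algorithm \ref{alg:full} needs
\begin{equation}\label{work}
{\rm Total\ work}=\cO(N)+\tO\big(|\Omega|h^{-(d+1)/2}+|\Omega|h^{-(d-1)(\omega-1)}\big).
\end{equation}
In particular, if $d=2$ and $\omega<3$, or if $d=3$ and $\omega<5/2$, the accuracy of Theorem \ref{thm:error} is reached with $\cO(N)$ operations.
\end{theorem}
\begin{proof}
Step 1 costs $\cO(|\Omega|h^{-d})=\cO(N)$. In one further pass over $\mathcal{T}_h$ we compute, for each element of $\mathcal{T}_\tau$, the element matrix of $a_0$ on $X$ and the moments of $\psi^2$ and $\psi^4$ up to degree $8$. This also costs $\cO(N)$. Afterwards, functions in $X$ and densities are stored through their polynomial factors on $\mathcal{T}_\tau$. Every integral that we need over an element of $\mathcal{T}_\tau$ then costs $\cO(1)$, and the fine mesh is not visited again until the output is written.

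Consider one correction step. Each $z_j$ requires $\cO(m^2)$ Chebyshev solves. Each of these has $\tO(\tau^{-1})$ steps on $\tO(\tau^{-d})$ unknowns, because all supports have diameter $\tO(1)$. For each vertex there are $\tO(1)$ nonzero entries of $\mathsf{G}$, $p_1(\mathsf{G})$, $\mathsf{A}$ and the tensor $(\eta_{j_1}\eta_{j_2},G_h(\eta_{j_3}\eta_{j_4}))$, and each costs at most $\tO(\tau^{-d-1})$. Hence the basis, these coefficients, the density $\rho_{\gamma^+}$ and the potential $\varphi^+$ cost
\[
\tO(|\Omega|\tau^{-d-1})=\tO(|\Omega|h^{-(d+1)/2}).
\]
With the tensor stored, as in \cite{ZXX}, one gradient $\nabla F$ costs $\tO(|\Omega|)$.

Since $t/(t^2+y^2)=\operatorname{Re}(t-\mathrm{i}y)^{-1}$, the band of $g_h(\bM_k)$ is obtained by $\cO(\ell^2)$ applications of Lemma \ref{lem:sel} in each cube. The cubes have total volume at most $2^d|\Omega|$, so this costs $\tO(|\Omega|R^{(d-1)\omega-d})$. As $R=\tO(1/h)$, the $1/h$ iterations of Algorithm \ref{alg:coarse} cost $\tO(|\Omega|h^{-(d-1)(\omega-1)})$.

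Algorithm \ref{alg:full} performs $\cO(\ell^2)$ correction steps, and $E_h$ needs one more Chebyshev solve. This proves \eqref{work}. Under the stated conditions on $\omega$, both $(d+1)/2$ and $(d-1)(\omega-1)$ are smaller than $d$.
\end{proof}

\begin{remark}
Under these conditions on $\omega$, the whole nonlinear computation costs $\cO(Nh^c)$ for some $c>0$. The leading term comes from the Poisson problems and one assembly. For $\omega=3$, the bound \eqref{work} is $\tO(N)$ if $d=2$ and $\tO(N/h)$ if $d=3$, still uniformly in $K$.
\end{remark}

\section{Lower bound for the computational work}
Theorems \ref{thm:error} and \ref{thm:work} give the energy error $\varepsilon|\Omega|$ with $\cO(|\Omega|\varepsilon^{-d/2})$ operations when $\omega<5/2$. We show that this order cannot be improved by a deterministic method, whatever discretization it uses.

\begin{theorem}\label{thm:lower}
Let \textbf{Assumption A} hold with $W_0>1$ and $K=\rho_0|\Omega|$. There are $c,\varepsilon_0>0$, independent of $L$, with the following property. Suppose that a deterministic algorithm accesses $W$ only through linear functionals, which it may choose adaptively. If $0<\varepsilon\le\varepsilon_0$ and it returns $E^\star$ with error at most $\varepsilon|\Omega|$ for all $1\le W\le W_0$, then for some $W$ it evaluates at least $c|\Omega|\varepsilon^{-d/2}$ functionals.
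\end{theorem}
\begin{proof}
Let $\overline W=(1+W_0)/2$. Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $\|\Delta\partial_1b\|_\infty\le(W_0-1)/2$. For a small dyadic $h$ and $\mathsf{c}\in[-1,1]^N$, define the periodic functions
\[
\xi(x)=h^3\sum_j\mathsf{c}_j\,b(x/h-j),\qquad J=1+\partial_1\xi,\qquad W_{\mathsf{c}}=\overline W+\Delta J.
\]
Then $1\le W_{\mathsf{c}}\le W_0$, $|\nabla\xi|\le Ch^2$ and $J\ge1/2$.

Suppose that the algorithm evaluates at most $N/2$ functionals on the input $\overline W$. The vectors $\mathsf{c}$ for which these functionals agree on $W_{\mathsf{c}}$ and $\overline W$ form a nonempty polytope. Choose a vertex of it. At least $N/2$ of its coordinates equal $\pm1$, so $\|\nabla J\|_0^2\ge ch^2|\Omega|$. The algorithm returns the same number for $W_{\mathsf{c}}$ and $\overline W$.

By convexity, averaging over translations gives a translation invariant ground state $\gamma=\sum_in_i(u_i,\cdot)u_i$ for $\overline W$. Its density is $\rho_0$, and the matrix $\mathsf{T}=\sum_in_i\nabla u_i\nabla u_i^T$ is constant. Since $E(\gamma)\le C_0|\Omega|$, this matrix is bounded.

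The map $\Xi(x)=x+\xi(x)e_1$ is a diffeomorphism of $\Omega$ with Jacobian $J$. Hence the functions $u_i'=\sqrt J\,u_i\circ\Xi$ are orthonormal. With the occupations $n_i$, they define a state $\gamma'\in\cD$ with trace $K$ and density $\rho_0J$. Because $\sum_in_iu_i\nabla u_i=0$,
\[
\sum_in_i|\nabla u_i'|^2=\rho_0\frac{|\nabla J|^2}{4J}+J\Tr(D\Xi^T\,\mathsf{T}\,D\Xi).
\]
The last term is a polynomial in $\nabla\xi$ with constant coefficients, and its linear part integrates to zero. Its integral is therefore $|\Omega|\Tr\mathsf{T}+\cO(h^4|\Omega|)$. The interaction energy changes by $\frac12\rho_0^2\|\partial_1\xi\|_G^2=\cO(h^4|\Omega|)$. The potential energy is
\[
\rho_0(W_{\mathsf{c}},J)=\rho_0\overline W|\Omega|-\rho_0\|\nabla J\|_0^2.
\]
For small $h$ we conclude, with a constant $c'>0$, that
\[
E^\star(W_{\mathsf{c}})\le E^\star(\overline W)-\frac{\rho_0}2\|\nabla J\|_0^2+Ch^4|\Omega|\le E^\star(\overline W)-c'h^2|\Omega|.
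\]
Take the smallest dyadic $h$ with $c'h^2>2\varepsilon$. Then the common output cannot be within $\varepsilon|\Omega|$ of both energies. So the algorithm evaluates more than $N/2\ge c|\Omega|\varepsilon^{-d/2}$ functionals on $\overline W$.
\end{proof}

\section{Concluding remarks}
For the periodic reduced Hartree--Fock problem with bounded potential, fixed mean density and repulsive contact or Yukawa interaction, the deterministic complexity of the ground state energy has the exact order $|\Omega|\varepsilon^{-d/2}$ in exact arithmetic. For this model, the principle of \cite{JXXX} that a nonlinear eigenvalue problem costs as much as a linear boundary value problem thus holds for any number of orbitals and without a gap. The errors are measured per unit volume, and the density matrix is returned in a compressed form. Listing the orbitals on the fine mesh would by itself take $KN$ operations.

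Several questions remain open. Our constants are not uniform as $\kappa\to0$, so the unscreened Coulomb interaction is not covered. Nonconvex exchange-correlation terms are not covered either. We do not know whether the bound $\cO(N)$ can be reached with classical matrix multiplication. Finally, the constants have not been optimized, and rounding errors and practical performance have not been studied.

\end{document}
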